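\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem*{theoremA}{Theorem A}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
ON THE CROSSINGS OF THE GENERALIZED HILL LIMIT LAWS AND APPLICATIONS
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent \textit{ABSTRACT}.\\
Consider an ordered sample $1\leq X_{1,n}\leq \dots \leq X_{n,n}$ and its generalized Hill process
\begin{equation*}
T_{n}(\tau )=k^{-\tau }\sum_{j=1}^{k}j^{\tau }\left( \log X_{n-j+1,n}-\log X_{n-j,n}\right).
\end{equation*}
For $\tau<1/2$, its limit laws have zeta values as cumulants, up to normalization, and their distribution functions ($df$'s) have been compared by simulation. We show that any two of these $df$'s cross exactly twice, and that they form a strict chain in van Zwet's skewness order, from the Gaussian law to the Gumbel law. More generally, we prove a Descartes rule for weighted sums of independent exponential variables: two such $df$'s cross at most as often as the difference of the ordered weights changes sign. For gamma variables of shape $\alpha$, the rule holds up to $m$ sign changes if and only if $\alpha$ is an integer or $\alpha\geq m$. A monotone ratio of weights always implies van Zwet's order if and only if $\alpha\geq 1$.

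\bigskip

\noindent\textbf{Primary} 60E15, 62G32. \textbf{Secondary} 15B48.

\section{Introduction}

This note is about the shape of the limit laws of weighted Hill estimators. Take $n$ independent observations from a law on $[1,+\infty)$, and arrange them as $X_{1,n}\leq\dots\leq X_{n,n}$. For $1\leq k<n$, Diop and Lo \cite{dioplo} embedded Hill's estimator $T_n(1)$ in the family
\begin{equation*}
T_{n}(\tau )=k^{-\tau }\sum_{j=1}^{k}j^{\tau }\left( \log X_{n-j+1,n}-\log X_{n-j,n}\right).
\end{equation*}
Lo, Deme and Diop \cite{ldd} found its limit laws for small $\tau$, when $k\to\infty$, $k/n\to0$ and the tail is regular enough. After standardization, the limit is Gaussian for $\tau=1/2$. For $0<\tau<1/2$ it is
\begin{equation}
\mathcal{L}(\tau )=\zeta (2-2\tau )^{-1/2}\sum_{j=1}^{\infty }j^{\tau -1}(E_{j}-1), \label{L}
\end{equation}
with independent standard exponential variables $E_j$. Other weights lead to series of the same kind \cite{lodeme}.

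\bigskip

\noindent Write $F_\tau$ for the $df$ of (\ref{L}), $0\leq\tau<1/2$, and $F_{1/2}$ for the standard Gaussian $df$. Since $\sum_{j\leq k}E_j/j$ has the law of $\max_{j\leq k}E_j$, the first member of the family is a Gumbel law:
\begin{equation*}
F_0(x)=\exp\big(-\exp(-C-\pi x/\sqrt6)\big),
\end{equation*}
where $C$ is Euler's constant. The simulations in \cite{ldd} show curves $F_\tau$ lying very near each other. In Table 1 of that paper, $F_\tau(x)$ tends to rise with $\tau$ at $x=\pm1.96$ and to fall at $x=0$. This suggests the following question.

\medskip

\textit{How many times do the $df$'s of two such laws cross, and can the answer be read from their weights?}

\bigskip

\noindent Let us recall what is known for finite weighted sums of independent gamma variables of common shape $\alpha$. Diaconis and Perlman \cite{dp} conjectured that two $df$'s cross once when one weight vector majorizes the other. Yu \cite{yu} proved this for $\alpha\geq1$ and disproved it for $\alpha<1$. His Theorem 1 also treats, for $\alpha\geq1$, the case where the difference of the ordered weights changes sign once. Single crossing results of this type yield the star order, which Kochar and Xu \cite{kx} studied for sums of two terms. They cannot settle our question, because distinct laws with equal means and variances cross at least twice. For equal variances, Hallman \cite{hallman} compares the $df$'s outside a central interval. We know of no earlier rule for two or more sign changes.

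\bigskip

\noindent We prove such a rule for any number of sign changes, allowing for a shift and for infinite series, and we find exactly the shapes for which it holds. The idea is to give a separate parameter to each block of weights on which the difference keeps its sign. The resulting Jacobian matrix is totally positive, and a global univalence theorem applies. We also show that a monotone ratio of weights implies the convex transform order of van Zwet \cite{vanzwet}, which is stronger than the star order, again with the exact range of shapes.

\bigskip

\noindent Section \ref{tools} collects the representations we need. The theorems are stated and proved in Section \ref{results}, and applied to the estimators in Section \ref{remarks}. Three lemmas used in the proofs are postponed to Section \ref{lemmas}, and Section \ref{conclusion} concludes.

\section{Representation Tools}\label{tools}

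For a Pareto sample, with tail $x^{-1/\gamma}$ on $[1,+\infty)$, the Malmquist representation gives
\begin{equation}
k^\tau T_n(\tau)=_d\gamma\sum_{j=1}^kj^{\tau-1}E_j. \label{malm}
\end{equation}
We work more generally with independent variables $\xi_1,\xi_2,\dots$ of density $g_\alpha(x)=x^{\alpha-1}e^{-x}/\Gamma(\alpha)$, $x>0$. The Hill process corresponds to $\alpha=1$. For a nonzero vector $a\in[0,+\infty)^k$, let $H_a$ and $h_a$ be the $df$ and the density of
\begin{equation*}
S_a=a_1\xi_1+\dots+a_k\xi_k .
\end{equation*}
Let $\mathcal W$ be the set of square summable sequences $a_1\geq a_2\geq\dots\geq0$ with $a_1>0$. For $a\in\mathcal W$, let $G_a$ be the $df$ of
\begin{equation*}
Z_a=\sum_{j\geq1}a_j(\xi_j-\alpha).
\end{equation*}
Because of its first term, $Z_a$ has a density which is positive to the right of the lower endpoint of its support. So $G_a$ and $G_a^{-1}$ are continuous.

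\bigskip

\noindent Suppose now that $a_1,\dots,a_k$ are positive, and call $\lambda_j=1/a_j$ the rates. The sum of the $\xi_j$ is independent of their proportions. Hence
\begin{equation}
h_a(x)=\mathbb E\big[W^{-1}g_\beta(x/W)\big],\qquad W=S_a/(\xi_1+\dots+\xi_k), \label{dir}
\end{equation}
where $\beta$ is the sum of the shapes. This formula also holds for unequal shapes. It shows that $h_a$ and $H_a$ are smooth in $(x,a)$ for $x>0$, and that $x^{1-\beta}h_a(x)$ is an entire function, positive at $0$. With $D=d/dx$, and a hat for Laplace transforms, it follows that $p(D)h_a$ has transform $p(s)\widehat h_a(s)$ for every polynomial $p$ of degree less than $\beta$.

Put
\begin{equation*}
K(x,\lambda)=\int_0^xe^{-\lambda y}h_a(x-y)\,dy .
\end{equation*}
Then
\begin{equation}
-a_j\frac{\partial H_a}{\partial a_j}(x)=\alpha K(x,\lambda_j)=h_a(x)\,\mathbb E(a_j\xi_j\mid S_a=x), \label{der}
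\end{equation}
since all three functions have transform $\alpha\widehat h_a(s)/(s+\lambda_j)$. This way of differentiating in the weights is standard; see \cite{sb} and \cite{yu}.

\bigskip

\noindent We denote by $V$ the number of sign changes of a sequence, zeros being deleted. For a function $u$, we let $V(u)$ be the supremum of $V(u(x_0),\dots,u(x_r))$ over all finite increasing sequences of points. Two $df$'s $F$ and $G$ \emph{cross} $V(F-G)$ times. A bound $V\leq m$ is preserved by pointwise limits.

Following \cite{vanzwet}, we write $F\leq_cG$ when $G^{-1}\circ F$ is convex on $\{0<F<1\}$, and we then say that $G$ is more skewed than $F$. For our laws, this is an inequality between the quantiles of $F$ and $G$ at three arbitrary levels. It is therefore preserved by weak limits with continuous $df$'s and quantile functions. It does not depend on location or scale.

We shall use the following result.

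\begin{theoremA}[Gale and Nikaido \cite{gn}]
Let $\Psi$ be a differentiable map from a closed rectangle of $\mathbb R^d$ to $\mathbb R^d$. If all principal minors of its Jacobian matrix are positive at every point, then $\Psi$ is one-to-one.
\end{theoremA}

\section{The results}\label{results}

\begin{theorem}\label{zeta}
Let $0\leq\tau<\tau'\leq1/2$. Then $F_\tau^{-1}\circ F_{\tau'}$ is strictly convex on $\mathbb R$. The equation $F_\tau(x)=F_{\tau'}(x)$ has exactly two solutions $x_-<0<x_+$, and
\begin{equation*}
F_\tau>F_{\tau'}\ \text{ on }(x_-,x_+),\qquad F_\tau<F_{\tau'}\ \text{ outside }[x_-,x_+].
\end{equation*}
In particular, $F_\tau(0)$ decreases strictly from $\exp(-e^{-C})=0.5703\ldots$ to $1/2$.
\end{theorem}

\noindent For arbitrary weights, we have the following rule of signs.

\begin{theorem}\label{rule}
Let $m\geq1$ be an integer, and consider the condition
\begin{equation}
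\alpha\in\{1,2,\dots,m-1\}\cup[m,+\infty). \tag{$C_m$}
\end{equation}

\noindent (i) Assume $(C_m)$. Let $a,b\in[0,+\infty)^k$ be nonzero and nonincreasing, and let $c\in\mathbb R$. If
\begin{equation*}
V(b_1-a_1,\dots,b_k-a_k,\ c)\leq m,
\end{equation*}
then the $df$'s of $S_a$ and $c+S_b$ cross at most $m$ times.

\medskip

\noindent (ii) Assume $(C_m)$. Let $a,b\in\mathcal W$ and $c\in\mathbb R$. If
\begin{equation*}
V\Big(b_1-a_1,\dots,b_k-a_k,\ c-\alpha\sum_{j\leq k}(b_j-a_j)\Big)\leq m
\end{equation*}
for infinitely many $k$, then the $df$'s of $Z_a$ and $c+Z_b$ cross at most $m$ times.

\medskip

\noindent (iii) If $(C_m)$ fails, there are decreasing vectors $a,b\in(0,+\infty)^{m+2}$ with $V(b-a)\leq m$ such that $H_a$ and $H_b$ cross at least $m+1$ times.
\end{theorem}

\begin{theorem}\label{convex}
Let $\alpha\geq1$ and $a\in\mathcal W$. Let $b_j=r_ja_j$, where $r_1\geq r_2\geq\dots\geq0$ and $r_1>0$. Then $G_a\leq_cG_b$. For each $\alpha<1$ this statement is false, already with two nonzero weights.
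\end{theorem}

\begin{remark}
For exponential variables, $(C_m)$ holds for every $m$. The case $m=1$, $c=0$ of (i) and the case $m=1$ of (iii) are essentially Theorems 1 and 2 of \cite{yu}. The set in $(C_m)$ is the one known for total positivity of order $m+1$ of the kernel $(x-y)_+^{\alpha-1}$; see \cite{karlin} and \cite{khare}. The order $\leq_c$ allows at most two crossings after any change of location and scale. Thus Theorem \ref{convex} gives a two-crossing result also for $1<\alpha<2$, where $(C_2)$ fails.
\end{remark}

\begin{proof}[Proof of Theorem \ref{rule}]
We rely on Lemma \ref{tp} below, which says that the minors of $K$ of order at most $m+1$ are positive under $(C_m)$.

We begin the proof of (i) with three reductions. Adding $\varepsilon>0$ to all weights does not change $b-a$. Letting $\varepsilon\to0$, we may thus suppose the weights positive. Next write $c=c''-c'$ with $c',c''>0$. Append $N$ weights $c'/(\alpha N)$ to $a$, and $N$ weights $c''/(\alpha N)$ to $b$. For large $N$ the new vectors are nonincreasing, and their difference has at most $m$ sign changes. The new sums converge in law to $c'+S_a$ and $c''+S_b$. So we may suppose $c=0$. Finally, adding $\varepsilon/j$ to both $a_j$ and $b_j$, we may suppose that $a$ and $b$ are strictly decreasing.

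Let $d=V(b-a)\leq m$, with $a\neq b$. Split $\{j:a_j\neq b_j\}$ into consecutive nonempty blocks $B_0,\dots,B_d$, such that the sign of $b_j-a_j$ is constant on each block and alternates from one block to the next. Put $a_j^-=\min(a_j,b_j)$ and $a_j^+=\max(a_j,b_j)$. For $t=(t_0,\dots,t_d)\in[0,1]^{d+1}$, define
\begin{equation*}
w_j(t)=a_j^-+t_l\,(a_j^+-a_j^-)\quad\text{if }j\in B_l,
\end{equation*}
and $w_j(t)=a_j$ if $a_j=b_j$. The vectors $a$ and $b$ correspond to two opposite vertices of the cube.

Take $i\in B_l$ and $j\in B_{l+1}$. Since the signs alternate, the pair $(a_i^-,a_j^+)$ is either $(a_i,a_j)$ or $(b_i,b_j)$. In both cases $a_i^->a_j^+$. Therefore
\begin{equation}
w_i(t)>w_j(t)\quad\text{on the whole cube.} \label{sep}
\end{equation}

Suppose that $H_a=H_b$ at $d+1$ points $x_0>\dots>x_d>0$, and set
\begin{equation*}
\Psi_i(t)=1-H_{w(t)}(x_i),\qquad 0\leq i\leq d .
\end{equation*}
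By (\ref{der}), with $K$ built from the weights $w(t)$,
\begin{equation*}
\frac{\partial\Psi_i}{\partial t_l}=\alpha\sum_{j\in B_l}\frac{a_j^+-a_j^-}{w_j(t)}\,K\big(x_i,1/w_j(t)\big).
\end{equation*}
Expand a principal minor of this matrix by multilinearity in its columns. We get a sum, with positive coefficients, of minors of $K$ in which one rate is taken from each block concerned. By (\ref{sep}), these rates increase strictly from left to right. All terms are then positive by Lemma \ref{tp}, and Theorem A shows that $\Psi$ is one-to-one. But $\Psi$ has the same value at two opposite vertices, a contradiction. Thus $H_a-H_b$ has at most $d$ positive zeros, and (i) follows.

For (ii), apply (i) to the centered partial sums and let $k\to\infty$ along the given sequence.

\medskip

\noindent We turn to (iii), where $\alpha<m$ is not an integer. As in the counterexample of \cite{yu}, we take one large weight and several small ones:
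\begin{equation*}
a_1=1,\qquad a_j=\varepsilon/j\quad(2\leq j\leq m+2),\qquad 0<\varepsilon<1 .
\end{equation*}
We have $(D+1)^ig_\alpha(x)=x^{\alpha-1-i}e^{-x}/\Gamma(\alpha-i)$, and none of these functions vanishes. So there is a polynomial $p$ of degree $m$ such that
\begin{equation*}
u(x):=p(D)g_\alpha(x)=x^{\alpha-1-m}e^{-x}(x-1)(x-2)\cdots(x-m).
\end{equation*}
Let $f_\varepsilon$ be the density of $S_a+\sum_{j=2}^{m+2}a_jE_j$, with the $E_j$ independent of $S_a$, and put $u_\varepsilon=p(D)f_\varepsilon$. Formula (\ref{dir}) applies to $f_\varepsilon$, with $\beta=(m+2)\alpha+m+1$ and $0<W\leq1$. Each $x$-derivative of $w^{-1}g_\beta(x/w)$ is bounded in $w\in(0,1]$, locally uniformly in $x>0$. By dominated convergence, $D^if_\varepsilon(x)\to D^ig_\alpha(x)$ as $\varepsilon\to0$, for all $i\geq 0$ and $x>0$.

For small $\varepsilon$, the signs of $u_\varepsilon$ therefore alternate at $1/2,3/2,\dots,m+1/2$. Moreover, $\int_0^{1/2}u_\varepsilon$ stays bounded. Indeed it is a fixed linear combination of $\int_0^{1/2}f_\varepsilon$ and of derivatives of $f_\varepsilon$ at $1/2$, the boundary terms at $0$ being zero. On the other hand, Fatou's lemma and $\alpha<m$ give
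\begin{equation*}
\liminf_{\varepsilon\to0}\int_0^{1/2}|u_\varepsilon|\geq\int_0^{1/2}|u|=+\infty .
\end{equation*}
So $u_\varepsilon$ takes both signs on $(0,1/2)$ for small $\varepsilon$. We fix such an $\varepsilon$, for which $V(u_\varepsilon)\geq m+1$.

By partial fractions,
\begin{equation*}
\frac{p(s)}{\prod_{j=2}^{m+2}(1+a_js)}=\sum_{j=2}^{m+2}\frac{c_j}{s+\lambda_j},\qquad\text{so that}\qquad u_\varepsilon=\sum_{j=2}^{m+2}c_jK(\cdot,\lambda_j).
\end{equation*}
Take $b_1=1$ and $b_j=a_j(1+\eta c_j)$ for $j\geq2$. By (\ref{der}),
\begin{equation*}
H_a(x)-H_b(x)=\alpha\eta\,u_\varepsilon(x)+o(\eta)\quad\text{as }\eta\to0 .
\end{equation*}
For small $\eta>0$, the vector $b$ is positive and decreasing, and $V(H_a-H_b)\geq m+1$. Since $b-a$ has at most $m+1$ nonzero entries, $V(b-a)\leq m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{convex}]
Let $\alpha\geq1$. Consider the vectors with entries $a_j+1/k$ and $(r_j+1/k)(a_j+1/k)$, $j\leq k$. Completed by zeros, they converge in $\ell^2$ to $a$ and $b$. So it suffices to prove $H_a\leq_cH_b$ for positive vectors of finite length $k\geq3$.

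Put $\theta_j=\log r_j$ and $w_j(t)=a_je^{t\theta_j}$ for $0\leq t\leq1$. Each vector $w(t)$ is nonincreasing. Let $\varphi_t=H_{w(t)}^{-1}\circ H_a$. Differentiating $H_{w(t)}(\varphi_t(x))=H_a(x)$ and using (\ref{der}), we find
\begin{equation}
\partial_t\varphi_t=v_t\circ\varphi_t,\qquad v_t(x)=\sum_{j=1}^k\theta_j\,\mathbb E\big(w_j(t)\xi_j\mid S_{w(t)}=x\big). \label{flow}
\end{equation}
Summation by parts gives
\begin{equation*}
v_t(x)=\theta_kx+\sum_{l<k}(\theta_l-\theta_{l+1})\,\mathbb E\Big(\sum_{j\leq l}w_j(t)\xi_j\ \Big|\ S_{w(t)}=x\Big).
\end{equation*}
This function is convex, by Lemma \ref{reg} below. From (\ref{flow}) and $\varphi_0(x)=x$, we obtain
\begin{equation*}
\log\varphi_1'(x)=\int_0^1v_t'(\varphi_t(x))\,dt .
\end{equation*}
The right side is nondecreasing in $x$. Hence $\varphi_1=H_b^{-1}\circ H_a$ is convex.

Now let $\alpha<1$, $a=(1,1/2)$ and $w(t)=(1,e^{-t}/2)$. If the statement held, $\varphi_t$ would be convex for every $t>0$. By (\ref{flow}), the function
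\begin{equation*}
R(x)=\lim_{t\downarrow0}\frac{x-\varphi_t(x)}t=\mathbb E(\xi_2/2\mid S_a=x)
\end{equation*}
would be concave and positive on $(0,+\infty)$, hence nondecreasing. The conditional density of $\xi_2/2$ is proportional to $y^{\alpha-1}e^{-y}(1-y/x)^{\alpha-1}$ on $(0,x)$. The range $y>x/2$ contributes an exponentially small amount. Expanding the last factor on the remaining range, we get
\begin{equation*}
R(x)=\alpha+\alpha(1-\alpha)x^{-1}+O(x^{-2})\quad\text{as }x\to+\infty .
\end{equation*}
So $R$ exceeds its limit for large $x$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{zeta}]
For $\tau'<1/2$, apply Theorem \ref{convex} with $\alpha=1$, $a_j=j^{\tau'-1}$ and $r_j=j^{\tau-\tau'}$. It gives $F_{\tau'}\leq_cF_\tau$. As $\tau'\uparrow1/2$, the ratio $\zeta(3-3\tau')/\zeta(2-2\tau')^{3/2}$ tends to zero, so $F_{\tau'}\to F_{1/2}$ by Lyapunov's theorem. Thus $\varphi=F_\tau^{-1}\circ F_{\tau'}$ is convex in all cases.

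The characteristic function of $\sum j^{\tau-1}(E_j-1)$ has modulus
\begin{equation*}
\prod_{j\geq1}(1+t^2j^{2\tau-2})^{-1/2}\leq\prod_{j\geq1}(1+t^2j^{-2})^{-1/2}=\Big(\frac{\pi t}{\sinh\pi t}\Big)^{1/2}.
\end{equation*}
This decays exponentially, so each law of the family has a real analytic density on $\mathbb R$. Such a density cannot vanish on a half-line, and it is therefore positive everywhere, by Section \ref{tools}. Hence $\varphi$ is increasing and real analytic on $\mathbb R$.

If $\varphi$ were affine, the two standardized laws would be equal. They are not, because the moment generating function of $F_\tau$ has abscissa of convergence $\zeta(2-2\tau)^{1/2}$, which increases strictly with $\tau$ and is infinite at $1/2$. So $\varphi$ is strictly convex.

Let $Y$ have $df$ $F_{\tau'}$, so that $\varphi(Y)$ has $df$ $F_\tau$. Since $\mathbb E(\varphi(Y)-Y)=0$, the strictly convex function $\varphi(x)-x$ takes both signs. Suppose it had only one zero $x_0$. Then
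\begin{equation*}
(\varphi(x)-x_0)^2-(x-x_0)^2=(\varphi(x)-x)(\varphi(x)+x-2x_0)
\end{equation*}
would have one strict sign for all $x\neq x_0$. This is impossible, as $Y$ and $\varphi(Y)$ have the same first two moments. So there are exactly two zeros $x_-<x_+$, and $\varphi(x)<x$ exactly between them. Jensen's inequality gives $\varphi(0)<0$, whence $x_-<0<x_+$. Finally,
\begin{equation*}
F_\tau(x)-F_{\tau'}(x)=F_\tau(x)-F_\tau(\varphi(x))
\end{equation*}
has the sign of $x-\varphi(x)$.
\end{proof}

\section{Remarks and Applications}\label{remarks}

\subsection{The probability of underestimating the index}

In the Pareto model, (\ref{malm}) shows that
\begin{equation*}
\widehat\gamma_k(\tau)=k^\tau T_n(\tau)\Big/\sum_{j\leq k}j^{\tau-1}
\end{equation*}
is unbiased for $\gamma$. Let $0\leq\tau\leq\tau'\leq1$ and $k\leq k'$. Theorem \ref{convex}, with $r_j=j^{\tau-\tau'}$ for $j\leq k$ and $r_j=0$ afterwards, shows that $\widehat\gamma_k(\tau)$ is more skewed than $\widehat\gamma_{k'}(\tau')$. In this model, the convergence to the limit laws of \cite{ldd} is therefore monotone for $\leq_c$.

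By Jensen's inequality, a more skewed law gives at least as much mass to the left of its mean. Hence $\mathbb P(\widehat\gamma_k(\tau)\leq\gamma)$ is nonincreasing both in $k$ and in $\tau\in[0,1]$. For $0<\tau<1/2$ and every $k$, we get
\begin{equation*}
\tfrac12<F_\tau(0)\leq\mathbb P(\widehat\gamma_k(\tau)\leq\gamma)\leq1-e^{-1}.
\end{equation*}
Theorem \ref{zeta} also gives a check on simulations. Table 1 of \cite{ldd} reports $F_\tau(0)$ as $0.501$ at $\tau=0.45$ and $0.524$ at $\tau=0.48$. The true values are in the opposite order.

\subsection{Why the curves are close}

The correlation of the quantile--quantile plot of two limit laws is
\begin{equation*}
r(\tau,\tau')=\int_0^1F_\tau^{-1}(u)F_{\tau'}^{-1}(u)\,du ,
\end{equation*}
and their quadratic Wasserstein distance is $(2-2r)^{1/2}$. With $q_\tau=(F_\tau^{-1})'$, Hoeffding's covariance formula reads
\begin{equation*}
r(\tau,\tau')=\int_0^1\!\!\int_0^1q_\tau(u)\,\big(\min(u,v)-uv\big)\,q_{\tau'}(v)\,du\,dv .
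\end{equation*}
The Green kernel $\min(u,v)-uv$ has nonnegative minors of order two. By Theorem \ref{zeta}, those of $(\tau,u)\mapsto q_\tau(u)$ are nonpositive. Two applications of the Cauchy--Binet formula show that those of $r$ are nonnegative. Since $r(\tau,\tau)=1$, we obtain
\begin{equation*}
r(\tau_1,\tau_3)\leq r(\tau_1,\tau_2)\,r(\tau_2,\tau_3),\qquad\tau_1\leq\tau_2\leq\tau_3 .
\end{equation*}
As $0<r\leq1$, the distance between two laws grows when their parameters move apart. The diameter of the family is thus the distance between the Gumbel and Gaussian laws. In other words, $r(\tau,\tau')\geq r(0,1/2)$ for all $\tau,\tau'$. Numerically, this last integral is about $0.97$.

\subsection{Weights whose ratio is not monotone}

Take $0\leq\tau<1<\tau'$ in the Pareto model. The ordered weights of $\widehat\gamma_k(\tau)$ and $\widehat\gamma_k(\tau')$ are proportional to $j^{\tau-1}$ and $(k+1-j)^{\tau'-1}$. Up to a constant, the logarithm of their ratio is
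\begin{equation*}
(1-\tau)\log j+(\tau'-1)\log(k+1-j),
\end{equation*}
which is concave in $j$. By Theorem \ref{rule}, the exact $df$'s of the two estimators cross at most twice, whatever $k$ is.

The bound $m$ in Theorem \ref{rule} is attained for every $m$. Indeed, take $m+1$ distinct positive weights. By Lemma \ref{tp}, some combination $\sum c_jK(\cdot,\lambda_j)$ has alternating signs at $m+1$ prescribed points. For small $\eta>0$, the weights $b_j=a_j(1+\eta c_j)$ then give $m$ crossings.

\section{Lemmas and Tools}\label{lemmas}

Our first lemma counts zeros. Its proof combines the expansion of gamma densities on a common scale \cite{mos} with the classical rules of Descartes and Laguerre \cite[Part V]{ps}.

\begin{lemma}\label{zeros}
Let $0<\lambda_1\leq\dots\leq\lambda_k$ and $\alpha_1,\dots,\alpha_k>0$. Let $p$ be a nonzero real polynomial of degree $d<\beta=\sum\alpha_j$, and let $u$ be the continuous function on $(0,+\infty)$ with
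\begin{equation*}
\widehat u(s)=p(s)\prod_{j=1}^k(s+\lambda_j)^{-\alpha_j}.
\end{equation*}
Then $u$ has at most $d$ zeros in each of the following cases:

(a) all the $\alpha_j$ are integers;

(b) $\alpha_1>d$;

(c) $d=2$, $p\geq0$ on $\mathbb R$, and $1<\alpha_1<2<\alpha_1+\alpha_2$.
\end{lemma}

\begin{proof}
In case (a), $u$ extends to a nonzero solution of $\prod(D+\lambda_j)^{\alpha_j}u=0$ on $\mathbb R$. By Rolle's theorem it has at most $\beta-1$ real zeros, counted with multiplicity. The origin has multiplicity $\beta-d-1$, which leaves at most $d$.

In the other cases, put $\theta_l=\alpha_1+\dots+\alpha_l-d$ and write, for large $s$,
\begin{equation*}
p(s)\prod_{j\leq l}(s+\lambda_j)^{-\alpha_j}=\sum_{i\geq0}c^{(l)}_i(s+\lambda_l)^{-\theta_l-i}.
\end{equation*}
Let $\delta=\lambda_{l+1}-\lambda_l\geq0$. We obtain $c^{(l+1)}$ by expanding this series in powers of $s+\lambda_{l+1}$. The binomial formula gives
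\begin{equation}
\sum_{i\geq0}\frac{c_i^{(l+1)}}{\Gamma(\theta_l+i)}z^i=e^{\delta z}\sum_{i\geq0}\frac{c_i^{(l)}}{\Gamma(\theta_l+i)}z^i . \label{rec}
\end{equation}
Multiplying a power series $\sum c_iz^i$ by $1+\eta z$, with $\eta\geq0$, does not increase the number of sign changes of its coefficients. Indeed, inserting $c_i+\eta c_{i-1}$ between $c_{i-1}$ and $c_i$ creates no sign change. The same holds for multiplication by $e^{\delta z}=\lim(1+\delta z/N)^N$. Therefore
\begin{equation*}
V(c^{(l+1)})\leq V(c^{(l)})\quad\text{whenever }\theta_l>0 .
\end{equation*}

In case (b), all the $\theta_l$ are positive, and $c^{(1)}$ has at most $d+1$ nonzero terms. So $V(c^{(k)})\leq d$.

In case (c), we have $-1<\theta_1<0<\theta_2$. Also $c_0^{(1)}>0$, as it is the leading coefficient of $p$, and $c_2^{(1)}=p(-\lambda_1)\geq0$. Since $\Gamma(\theta_1)<0$, the three numbers $c_i^{(1)}/\Gamma(\theta_1+i)$ begin with a negative term and end with a nonnegative one. They have at most one sign change. So do the coefficients on the left of (\ref{rec}) for $l=1$. Removing the gamma factors reverses only the first sign. Hence $V(c^{(2)})\leq2$, and again $V(c^{(k)})\leq d$.

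The $c_i^{(k)}$ grow at most geometrically, so we may invert term by term:
\begin{equation*}
u(x)=e^{-\lambda_kx}x^{\theta_k-1}\sum_{i\geq0}\frac{c_i^{(k)}}{\Gamma(\theta_k+i)}x^i .
\end{equation*}
By Descartes' rule for power series, the number of positive zeros is at most $V(c^{(k)})\leq d$.
\end{proof}

\begin{lemma}\label{tp}
Assume $(C_m)$, and let $K$ be built from positive weights. Let $0\leq r\leq m$ and $x_0>\dots>x_r>0$, and choose $\mu_0<\dots<\mu_r$ among the rates. Then
\begin{equation*}
\det\big(K(x_i,\mu_l)\big)_{0\leq i,l\leq r}>0 .
\end{equation*}
\end{lemma}

\begin{proof}
A nontrivial combination $\sum c_lK(\cdot,\mu_l)$ has transform
\begin{equation*}
p(s)\,\widehat h_a(s)\prod_{l=0}^r(s+\mu_l)^{-1},\qquad p\neq0,\quad\deg p\leq r .
\end{equation*}
After sorting the rates, this is of the form in Lemma \ref{zeros}, with each $\alpha_j$ equal to $\alpha$ or $\alpha+1$. Case (a) applies if $\alpha$ is an integer. Otherwise $\alpha>m$, and case (b) applies. So the combination has at most $r$ positive zeros. The determinant therefore never vanishes on the connected set $\{x_0>\dots>x_r>0\}$.

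To find its sign, replace column $l$ by the divided difference of $K(x_i,\cdot)$ at $\mu_0,\dots,\mu_l$. This divides the determinant by $\prod_{l<l'}(\mu_{l'}-\mu_l)>0$. The corresponding divided difference of $\mu\mapsto e^{-\mu y}$ is equivalent to $(-y)^l/l!$ as $y\to0$. By (\ref{dir}), that of $K(x,\cdot)$ is then equivalent to $A_lx^\beta(-x)^l$ as $x\to0$, with $A_l>0$. Replacing each $x_i$ by $\varepsilon x_i$ and letting $\varepsilon\to0$, we see that the sign is that of
\begin{equation*}
\det\big((-x_i)^l\big)=\prod_{i<i'}(x_i-x_{i'})>0 . \qedhere
\end{equation*}
\end{proof}

\noindent Efron \cite{efron} showed that, for independent log-concave variables, the regression of a partial sum on the total is nondecreasing. Our last lemma is a second order counterpart. Its analogue for two terms is a convexity property of a ratio of Bessel functions, of the kind proved by Simpson and Spector \cite{ss}.

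\begin{lemma}\label{reg}
Let $\alpha\geq1$, $k\geq3$ and $a_1\geq\dots\geq a_k>0$. For each $l\leq k$, the function
\begin{equation*}
R_l(x)=\mathbb E(a_1\xi_1+\dots+a_l\xi_l\mid S_a=x)
\end{equation*}
is convex on $(0,+\infty)$.
\end{lemma}

\begin{proof}
Write $h=h_a$ and $\ell=\log h$. Since $h$ is a convolution of log-concave densities, $\ell''\leq0$. Fix $x_0>0$ and put
\begin{equation*}
\rho(\lambda)=\big(K(\cdot,\lambda)/h\big)''(x_0).
\end{equation*}
By (\ref{der}) and $R_k(x)=x$,
\begin{equation}
R_l''(x_0)=\alpha\sum_{j\leq l}\rho(\lambda_j)=-\alpha\sum_{j>l}\rho(\lambda_j). \label{two}
\end{equation}

The polynomial $p(s)=(s-\ell'(x_0))^2-\ell''(x_0)$ is nonnegative on $\mathbb R$. For every smooth function $f$, it satisfies
\begin{equation*}
h(x_0)\,(f/h)''(x_0)=\big(p(D)f\big)(x_0).
\end{equation*}
Let $u=p(D)h$. The choice $f=h$ gives $u(x_0)=0$. Since $\beta=k\alpha\geq3$, we have $h(0)=h'(0)=0$, and the choice $f=K(\cdot,\lambda)$ gives
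\begin{equation}
h(x_0)\rho(\lambda)=\int_0^{x_0}e^{-\lambda y}u(x_0-y)\,dy . \label{rho}
\end{equation}

By Lemma \ref{zeros}, $u$ has at most two positive zeros. Here we use (a) if $\alpha\in\{1,2\}$, (b) if $\alpha>2$, and (c) if $1<\alpha<2$. One zero is $x_0$, so at most one lies in $(0,x_0)$. Near $0$, $u(x)$ is equivalent to a positive multiple of $x^{\beta-3}$. Hence there is $y_0\in[0,x_0)$ such that
\begin{equation*}
(y-y_0)\,u(x_0-y)\geq0\quad\text{for }0<y<x_0 .
\end{equation*}
Differentiating under the integral in (\ref{rho}) now shows that $e^{\lambda y_0}\rho(\lambda)$ is nonincreasing in $\lambda$.

If $\rho(\lambda_l)\geq0$, all terms of the first sum in (\ref{two}) are therefore nonnegative. If $\rho(\lambda_l)<0$, all terms of the second sum are negative. In both cases $R_l''(x_0)\geq0$.
\end{proof}

\section{Conclusion}\label{conclusion}

The limit laws of the generalized Hill process become strictly more skewed as $\tau$ decreases from $1/2$ to $0$, and any two of them cross exactly twice. For general weights, the number of crossings is bounded by a count of signs, and the gamma shapes for which this is true are exactly determined. Two questions are left open. We have located the points $x_\pm$ of Theorem \ref{zeta} only with respect to the origin, while the simulations of \cite{ldd} suggest that they always lie in $(-1.96,1.96)$. Also, the limit laws in the Weibull domain are sums of dependent terms, to which our method does not apply.

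\end{document}
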